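# Recurrence rates of controlled Markov chains with constraints and finite randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic control, under $m\ge1$ ergodic constraints, of a countable Markov chain that is irreducible under every stationary strategy. For near-monotone costs, some optimal strategy is known to be stable and to randomize at no more than $m$ states. We determine how far 'stable' can be strengthened. Given a bound on the return time tail of one optimal stationary strategy, a series test decides which return time moments can be guaranteed with at most $m$ randomizations, under mild regularity conditions on the bound and the moment. In particular, a geometric tail can always be traded for one of order $\exp(-c\sqrt n/(\log n)^a)$, for any $a>1/2$. An example with two actions and one unbounded constraint cost shows that $a=1/2$ can be out of reach of every feasible stationary strategy that randomizes at finitely many states. Additional integrability of the costs gives sharp exponents between $1/2$ and $1$.

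**Keywords.** Controlled Markov chains; ergodic constraints; randomized strategy; return times; subgeometric rates.

## 1. Introduction

Borkar (1990), extending a finite state result of Ross (1989), proved that a countable chain with $m$ ergodic constraints and near-monotone costs has an optimal stationary strategy which is positive recurrent and randomizes at no more than $m$ states. Reductions to finitely many randomizations, or to finite mixtures of deterministic strategies, are now available in much wider settings. [See Borkar (1994), Feinberg & Shwartz (1996), Feinberg & Rothblum (2012), Piunovskiy & Zhang (2024) and López-Caro *et al* (2026).] They control linear functionals of the occupation measure, such as the mean return time, but not the higher moments of that time. When geometric ergodicity is wanted, it is usually assumed for all strategies at once (Dekker *et al* 1994; Altman 1999). Randomization is known to help with nonlinear criteria such as variance (Mannor & Tsitsiklis 2011), but we know of no earlier result on how much of a recurrence rate survives these reductions.

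The question matters because an ergodic cost describes a system only once its transients have died out. Suppose that one optimal strategy settles geometrically fast, while other strategies may be slow or even unstable. One would hope for an optimal strategy that is both fast and nearly deterministic. Without constraints such a strategy exists. We show that one constraint can rule it out, and we find the exact loss.

Let the given optimal strategy have return time tail $O(F(n))$. Describe the desired moment by a concave drift function $\psi$, as in Douc *et al* (2004). For regular $\psi$ (see §2), and summable nonincreasing $F$ that decays at most geometrically, this moment can be guaranteed with $m$ randomizations if and only if
$$\sum_n F(n)\,\psi(1/F(n))<\infty .$$
When the series diverges, the guarantee fails even if optimality is given up and any finite number of randomized states is allowed. Thus geometric recurrence degrades in the worst case to about $\exp(-\sqrt n)$, and no moment of order $p>1$ is preserved in general.

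The loss in our example comes from feasibility alone. Its constraint cost is unbounded, and its objective has the same average under all stationary strategies. A heavy-tailed cost is essential for the loss of geometric recurrence: we show that a $(1+\varepsilon)$th moment of the costs prevents it, and we give the sharp exponents for a scale of weaker moments.

Section 2 fixes the notation. Section 3 constructs Lyapunov functions and uses them to remove randomization. The main results and the example are in §4.

## 2. Notation and problem description

The state space is $S=\{1,2,\dots\}$ and the action space $D$ is compact metric. The transition probabilities $p(i,j,u)$ and the costs $k_0,\dots,k_m:S\times D\to[0,\infty)$ are continuous in $u$. Put $\kappa=1+k_0+\dots+k_m$. The state and action at time $n$ are $X_n$ and $U_n$.

A stationary randomized strategy (SRS) $\Phi$ draws the action at state $i$ from a probability measure $\Phi_i$ on $D$. It is a stationary strategy (SS) if every $\Phi_i$ is a Dirac measure. We always assume that the chain is irreducible under every SRS. An SRS is *stable* (an SSRS) if the chain is positive recurrent. Then $\hat\pi[\Phi]$ denotes the stationary law of $(X_n,U_n)$, and $\Phi$ has *finite cost* if $\int\kappa\,d\hat\pi[\Phi]<\infty$.

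Given $\alpha_1,\dots,\alpha_m>0$, an SSRS is *feasible* if
$$\int k_l\,d\hat\pi[\Phi]\le\alpha_l,\qquad 1\le l\le m. \tag{1}$$
Let $\alpha_0$ be the infimum of $\int k_0\,d\hat\pi[\Phi]$ over feasible $\Phi$. A feasible SSRS attaining $\alpha_0<\infty$ is *optimal*. We call the problem *near-monotone* if it meets the hypotheses of Borkar (1990). These are that $\alpha_0<\infty$, that
$$\liminf_{i\to\infty}\ \inf_u k_l(i,u)>\alpha_l,\qquad 0\le l\le m, \tag{2}$$
and that changing an SSRS at finitely many states leaves it stable. Our examples are near-monotone, but the positive results do not need this.

An SRS is *finitely randomized* if all but finitely many $\Phi_i$ are Dirac measures. It is *$m$-randomized* if each $\Phi_i$ is supported on $r_i$ points, with $\sum_i(r_i-1)\le m$. An SSRS $\Psi$ *replaces* $\Phi$ if
$$\int k_0\,d\hat\pi[\Psi]\le\int k_0\,d\hat\pi[\Phi],\qquad \int k_l\,d\hat\pi[\Psi]=\int k_l\,d\hat\pi[\Phi],\quad 1\le l\le m .$$
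A replacement of an optimal strategy is optimal.

Let $\tau=\min\{n\ge1:X_n=1\}$. We write $P_i,E_i$ for a start at $i$, and omit the subscript when $i=1$. Set
$$Q_uV(i)=\sum_{j\ne1}p(i,j,u)V(j),\qquad Q_\Phi V(i)=\int Q_uV(i)\,\Phi_i(du).$$
Ergodic averages are given by the cycle formula $\int k\,d\hat\pi[\Phi]=E\sum_{n<\tau}k(X_n,U_n)/E\tau$.

A *drift function* is a continuous, concave, nondecreasing $\psi:[0,\infty)\to[0,\infty)$ that is positive and differentiable on $(0,\infty)$. Let $R:[0,\infty)\to[1,\infty)$ be the inverse of $v\mapsto\int_1^v ds/\psi(s)$. Then $R(0)=1$ and $R'=\psi(R)$. Hence $R$ is convex and $\rho=R'/R$ is nonincreasing. Changing $\psi$ to $c\psi$ changes $R(t)$ to $R(ct)$.

An SSRS is *$\psi$-stable* if $E\,R(c\tau)<\infty$ for some $c>0$. For $\psi(v)=v$ we say *geometrically stable*. We call $\psi$ *regular* if $\psi(v)/v\to0$ as $v\to\infty$ and, for some $\chi>0$,
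$$\rho(2t)\ge\chi\rho(t),\qquad t\ge0. \tag{3}$$
The following drift functions are regular. Each is given for large $v$ and continued to the left by a tangent line.

| $\psi(v)$ | growth of $R$ |
|---|---|
| $v^{1-1/p}$, $p\ge1$ | $R(t)\asymp t^p$ |
| $v(\log v)^{1-1/\nu}$, $0<\nu<1$ | $\log R(t)\asymp t^\nu$ |
| $v/[\log v\,(\log\log v)^{2a}]$, $a\ge0$ | $\log R(t)\asymp\sqrt t/(\log t)^a$ |

We use Propositions 2.2 and 2.5 of Douc *et al* (2004) in the following form. Suppose that an irreducible transition matrix $P$ satisfies
$$PV+\psi(V)\le V+bI_{\{1\}} \tag{4}$$
for some $V:S\to[1,\infty)$ and $b<\infty$. Then $E\sum_{n<\tau}R'(n)<\infty$, so that $E\,R(\tau-1)<\infty$. If moreover $P$ is aperiodic and $\psi'(v)\to0$, then $R'(n)\|P^n(i,\cdot)-\pi\|_{TV}\to0$ for each $i$, where $\pi$ is the invariant law.

Our problem is to decide when a strategy has an $m$-randomized, $\psi$-stable replacement.

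## 3. Preliminaries

Say that an SRS $\Phi$ satisfies condition $(D_\psi)$ if there are $w,W:S\to[1,\infty)$, with $w(i)\to\infty$, such that
$$\int\big[w(i)\kappa(i,u)+Q_uW(i)\big]\Phi_i(du)\le W(i)-\psi(W(i)),\qquad i\in S. \tag{5}$$
Here a single function controls both the costs and the rate, so a single choice of action can preserve both. We first give two ways of constructing such a function. The implicit definition in the first is patterned on the Luxemburg norm.

**Lemma 3.1.** *Let $\psi(v)/v\to0$, and let $F>0$ satisfy $\sum_nF(n)\psi(1/F(n))<\infty$. Then every SSRS $\Phi$ of finite cost with $P(\tau>n)=O(F(n))$ satisfies $(D_\psi)$.*

*Proof.* Put $\Pi(a,v)=a\psi(v/a)$ for $a>0$, $v\ge0$, and $\Pi(0,v)=0$. By concavity of $\psi$, the function $\Pi$ is nondecreasing in each variable, positively homogeneous and superadditive.

Choose $w\ge1$ tending to infinity so slowly that $\int w\kappa\,d\hat\pi[\Phi]<\infty$. Let
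$$K(i)=E_i\sum_{n<\tau}w(X_n)\kappa(X_n,U_n),\qquad F_i(n)=P_i(\tau>n).$$
Every state is visited with positive probability during a cycle from $1$. Hence $1\le K(i)<\infty$ and $F_i(n)\le C_iF(n)$ for constants $C_i$. Define
$$T_i(v)=K(i)+\sum_{n\ge0}\Pi(F_i(n),v).$$
The ratio $T_i(v)/v=K(i)/v+\sum_n\Pi(F_i(n)/v,1)$ is finite and strictly decreasing on $(0,\infty)$, and exceeds $1$ at $v=1$. By dominated convergence it is continuous and tends to $0$. So $T_i$ has a unique fixed point $W(i)>1$, and $x\le T_i(x)$ implies $x\le W(i)$.

Fix $i$ and a finite set $J\subset S\setminus\{1\}$. Let $P(i,j)$ be the transition probabilities under $\Phi$, and put
$$x=\sum_{j\in J}P(i,j)W(j),\qquad c_i=w(i)\int\kappa(i,u)\,\Phi_i(du).$$
We have $W(j)=T_j(W(j))$, $Q_\Phi K(i)=K(i)-c_i$ and $\sum_{j\ne1}P(i,j)F_j(n)=F_i(n+1)$. The properties of $\Pi$ therefore give
$$x\le K(i)-c_i+\sum_{n\ge1}\Pi(F_i(n),x). \tag{6}$$
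In particular $x\le T_i(x)$, so $x\le W(i)$. Substitute this on the right of (6). Since $F_i(0)=1$,
$$x\le T_i(W(i))-c_i-\Pi(1,W(i))=W(i)-c_i-\psi(W(i)).$$
Letting $J$ increase to $S\setminus\{1\}$ gives (5). QED

**Lemma 3.2.** *Let $0<\beta\le1$ and $\varepsilon>0$. Let $\Phi$ be geometrically stable, with*
$$\int\kappa\exp\big(\varepsilon(\log\kappa)^\beta\big)\,d\hat\pi[\Phi]<\infty. \tag{7}$$
*Then $\Phi$ satisfies $(D_\psi)$ for a drift function equal to $cv(\log v)^{\beta-1}$ for large $v$, where $c>0$.*

*Proof.* Put
$$\eta(s)=\varepsilon\beta\,(\log\max(s,e))^{\beta-1},\qquad \Theta(s)=s\exp\int_1^s\eta(t)\,\frac{dt}{t},\qquad\Theta(0)=0.$$
Then $\Theta'=(1+\eta)\Theta/s$. For $s\neq e$ we have $\Theta''=[(1+\eta)\eta+s\eta']\Theta/s^2\ge0$, because $s\eta'\ge-\eta$. So $\Theta$ is convex and increasing, with $\Theta(1)=1$.

For $s\ge e$, $\Theta(s)$ is a constant multiple of $s\exp(\varepsilon(\log s)^\beta)$. Also $\Theta(ws)\le w^{1+\varepsilon}\Theta(s)$ for $w\ge1$. By (7) we can choose $w\ge1$ tending to infinity such that
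$$K(i)=E_i\sum_{n<\tau}\Theta\big(w(X_n)\kappa(X_n,U_n)\big)<\infty,\qquad i\in S.$$

Take $z>1$ with $Ez^\tau<\infty$. Put $\delta=1-1/z$ and $V(i)=(2/\delta)E_iz^\tau$. Then $Q_\Phi V\le(1-\delta)V$, so $V-Q_\Phi V-1\ge\delta V/2$. Define $W$ by $\Theta(W/V)=K/V$. Since $\Theta(1/V)\le1/V\le K/V$, we have $W\ge1$.

Fix $i$. Put $y=W(i)/V(i)$ and $d=y\eta(y)/(1+\eta(y))$. The tangent inequality for $\Theta$ at $y$ reads
$$s\le d+\Theta(s)/\Theta'(y),\qquad s\ge0,$$
with equality at $s=y$. Apply it to $s=w(i)\kappa(i,u)$ and to each $s=W(j)/V(j)$. The left side of (5) is then at most
$$d\,(1+Q_\Phi V(i))+\frac{K(i)}{\Theta'(y)}=W(i)-d\,\big(V(i)-Q_\Phi V(i)-1\big)\le W(i)-\frac{\delta\,W(i)\,\eta(W(i))}{2(1+\varepsilon)} .$$
The last step uses $y\le W(i)$ and the fact that $\eta\le\varepsilon$ is nonincreasing. This gives (5) for a sufficiently small $c$. QED

Now fix an SRS $\Phi$ satisfying (5). Choosing actions greedily against a Lyapunov function is a classical way of keeping a drift inequality. The difficulty is to keep the constraint values exactly, even on the boundary of the achievable region.

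Let $f=(1,k_0,\dots,k_m)$, and let $|\cdot|$ be the $\ell^1$ norm on $\mathbb R^{m+2}$, so that $|f|=\kappa$. Under $\Phi$, put $h(i)=E_i\sum_{n<\tau}f(X_n,U_n)$. Iterating (5) gives $E_i\sum_{n<\tau}w\kappa\le W(i)$, so $|h|\le W$. Whenever $Q_uW(i)<\infty$, define
$$\Delta(i,u)=f(i,u)+Q_uh(i)-h(i).$$
Then $\int\Delta(i,u)\Phi_i(du)=0$. Let $\Lambda$ be the subspace of those $\lambda\in\mathbb R^{m+2}$ for which $\lambda\cdot\Delta(i,u)=0$ for every $i$ and $\Phi_i$-almost every $u$. Put
$$D_i=\{u:\ Q_uW(i)<\infty,\ \ \lambda\cdot\Delta(i,u)=0\text{ for all }\lambda\in\Lambda\}.$$
Taking a basis of $\Lambda$ shows that $D_i$ is Borel and $\Phi_i(D_i)=1$.

Choose $\xi(i)\in D_i$ at which the integrand in (5) is at most its mean. The SS $\xi$ then satisfies (5) as well. Define $h'$ under $\xi$ as $h$ was defined under $\Phi$.

For $u\in D_i$ and $i\le N\le\infty$, the *test strategy* $(i,u,N)$ runs one cycle from state $1$ as follows. Let $\sigma_N$ be the first time that $X_n>N$, with $\sigma_\infty=\infty$. Before $\sigma_N$ use $\Phi$, except that the action $u$ is used at the first visit to $i$ (time $0$ counts as a visit to $1$). From $\sigma_N$ onwards use $\xi$. Let $y(i,u,N)$ be the value of $E\sum_{n<\tau}f(X_n,U_n)$ under this strategy.

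**Lemma 3.3.** *The vector $h(1)$ is a convex combination of finitely many $y(i,u,N)$ with $N<\infty$.*

*Proof.* Under a test strategy, consider
$$W(X_n)I\{n<\tau\}+\sum_{t<n\wedge\tau}w(X_t)\kappa(X_t,U_t).$$
Its conditional mean increment is nonpositive except at one step at most, where it is bounded by $b=w(i)\kappa(i,u)+Q_uW(i)$. Hence $|y(i,u,N)|\le W(1)+b$, so $\tau$ has finite mean. Likewise $E[W(X_\sigma);\sigma<\tau]\le W(1)+b$ for every stopping time $\sigma$.

For $M\geq 1$, let $C_M$ be an upper bound for $W$ on the finite set $\{w\le M\}$. By the strong Markov property, visits to this set contribute at most $C_M$ to $|h|$. The other visits contribute at most $W/M$. The same holds for $h'$. Thus
$$E\big[(|h|+|h'|)(X_\sigma);\ \sigma<\tau\big]\le \frac{2(W(1)+b)}{M}+2C_M\,P(\sigma<\tau). \tag{8}$$
So the left side tends to $0$ along any sequence of stopping times with $P(\sigma<\tau)\to0$.

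Test strategies almost surely use only actions in the sets $D_j$. For $\lambda\in\Lambda$, the process $\lambda\cdot[h(X_n)I\{n<\tau\}+\sum_{t<n\wedge\tau}f(X_t,U_t)]$ is therefore a martingale. Letting $n\to\infty$ and using (8) with $\sigma=n$, we get
$$\lambda\cdot y(i,u,N)=\lambda\cdot h(1),\qquad\lambda\in\Lambda. \tag{9}$$

Next, with the expectation taken under $(i,u,\infty)$,
$$y(i,u,N)=E\Big[\sum_{n<\tau\wedge\sigma_N}f(X_n,U_n)+h'(X_{\sigma_N})I\{\sigma_N<\tau\}\Big].$$
Since $P(\sigma_N<\tau)\to0$, monotone convergence and (8) give
$$\lim_{N\to\infty}y(i,u,N)=y(i,u,\infty)=h(1)+\vartheta_i\,\Delta(i,u). \tag{10}$$
Here $\vartheta_i>0$ is the probability under $\Phi$ of visiting $i$ before time $\tau$.

Let $C$ be the convex hull of all $y(i,u,N)$ with $N<\infty$, and suppose that $h(1)\notin C$. In finite dimensions, a point outside a convex set can be properly separated from it (Rockafellar 1970, Theorem 11.3). So there is a $\lambda$ with $\lambda\cdot(y-h(1))\ge0$ for all $y\in C$, the inequality being strict for some $y\in C$. By (10), $\lambda\cdot\Delta(i,\cdot)\ge0$ on $D_i$. Its $\Phi_i$-mean is zero, so $\lambda\in\Lambda$. Now (9) contradicts the strict inequality. QED

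**Theorem 3.1.** *An SRS satisfying $(D_\psi)$ has an $m$-randomized, $\psi$-stable replacement. The replacement satisfies (4) with a positive multiple of $\psi$ in place of $\psi$.*

*Proof.* Let $N$ be the largest index occurring in the combination of lemma 3.3, and put $B=\{1,\dots,N\}$. Every test strategy in that combination uses $\xi$ outside $B$.

For $i\in B$ and $u\in D_i$, consider the excursion that starts at $i$ with action $u$ and follows $\xi$ until the chain is next in $B$. Let $q(i,j,u)$ be the probability that it ends at $j$. Let $\bar f(i,u)$ be the expected sum of $f$ along it, with the endpoint omitted. This is finite because $Q_uW(i)<\infty$ and $1\in B$.

Take the expected state–action counts on $B\times D$ during one cycle of each test strategy, and combine them with the weights of lemma 3.3. Cutting the cycles at their visits to $B$ shows that the resulting finite measure $x$ satisfies
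$$x(\{j\}\times D)=\int q(\cdot,j,\cdot)\,dx\quad(j\in B),\qquad\int\bar f\,dx=h(1). \tag{11}$$
The mean of an integrable random vector lies in the convex hull of its values on any set of full measure. Hence (11) also has a nonnegative solution supported on finitely many pairs $(i,u)$ with $u\in D_i$.

We now count variables as in Ross (1989). Over nonnegative measures on this finite set, minimize the $k_0$-component of $\int\bar f\,dx$ subject to the other equations in (11). The feasible set is a nonempty bounded polyhedron, since the first component of $\bar f$ is at least $1$. One of the $N$ balance equations is redundant. An optimal vertex $x$ therefore has at most $(N-1)+1+m=N+m$ atoms.

Let $x_i=x(\{i\}\times D)$. Put $\Psi_i=x(\{i\}\times\cdot)/x_i$ if $i\in B$ and $x_i>0$, and let $\Psi$ use $\xi$ at all other states. Under $\Psi$, the chain watched on $B$ is irreducible and has $(x_i)$ as a nonzero invariant measure. So $x_i>0$ for every $i\in B$, and $\Psi$ is $m$-randomized. Its excursions from $B$ have finite mean length, so $\Psi$ is stable. Its vector of ergodic averages is $\int\bar f\,dx$ divided by the first component of that vector. Thus $\Psi$ replaces $\Phi$.

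Finally, $Q_\Psi W\le W-\psi(W)+bI_B$ for some finite $b\geq 0$. Under $\Psi$, let $Z(i)=E_i\sum_{n<\tau}I_B(X_n)$. Then $Z$ is bounded by its maximum on $B$, and $Q_\Psi Z=Z-I_B$. Put $V(1)=1$ and $V=1+W+bZ$ elsewhere. We have $V\le AW$ for some $A\ge1$. Off state $1$, the transition matrix of $\Psi$ therefore satisfies
$$PV\le V-\psi(W)\le V-\psi(V)/A .$$
Also $PV(1)<\infty$. This is (4) for $\psi/A$, so $\Psi$ is $\psi$-stable. QED

## 4. Proof of the main results

**Theorem 4.1.** *Let $m\ge1$ and let $\psi$ be regular. Let $F$ be nonincreasing and summable, with $\theta^n\le F(n)\le1$ for all $n\ge0$ and some $\theta\in(0,1)$. The following are equivalent.*

(a) $\sum_nF(n)\,\psi(1/F(n))<\infty$.

(b) *In every problem with $m$ constraints, each SSRS of finite cost with $P(\tau>n)=O(F(n))$ has an $m$-randomized, $\psi$-stable replacement.*

(c) *Every near-monotone problem with $m$ constraints that has an optimal SSRS with $P(\tau>n)=O(F(n))$ also has a feasible, finitely randomized, $\psi$-stable SSRS.*

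*If (a) fails, then (c) fails for a strictly feasible problem with two actions, in which each state has finitely many successors, every SRS is stable and aperiodic, and the invariant laws are tight.*

Lemma 3.1 and theorem 3.1 show that (a) implies (b). This step uses neither (3) nor the lower bound on $F$. Clearly (b) implies (c).

For the remaining implication, suppose that (a) fails. It suffices to treat $m=1$, since a constraint can be repeated. The example is built from controlled versions of the backward recurrence time chain (cf. Douc *et al* 2004, §3.1), which we call ladders. Each ladder has a large cost at its top. On each rung a slow action offers a small extra chance of escape. Using it occasionally on every rung avoids most of the cost with little delay, whereas using it deterministically on one rung causes a long wait.

*Parameters.* Put
$$g(n)=F(2n+1),\qquad\delta=\theta^2/4,\qquad M_j=2j^2\delta^{-2j-2},\qquad\varepsilon_j=\frac{\chi}{8jM_j},$$
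and $e_{jn}=\varepsilon_j\,g(n)\,\psi(1/g(n))$ for $j\ge1$. For each $j$ the sequence $e_{jn}$ is nonincreasing and tends to $0$. Its sum over $n$ diverges, by monotonicity and the failure of (a). Also $\psi$ is unbounded, since otherwise summability of $F$ would give (a). We can therefore choose $a_j>j$ such that
$$g(n)\le\tfrac12,\qquad g(n)\le e_{jn}\le\tfrac14,\qquad n\ge a_j, \tag{12}$$
and then $b_j>a_j$ such that
$$\exp\Big(-\delta\sum_{a_j\le n<b_j}e_{jn}\Big)\le4^{-j}. \tag{13}$$

*Transitions.* The states are $s_0=1,s_1,s_2,\dots$, together with the pairs $(j,n)$ for $j\ge1$ and $a_j\le n\le b_j$. For fixed $j$ these pairs form ladder $j$. Let $D=\{0,1\}$. All probability not listed below goes to state $1$.

- From $s_j$, under either action, go to $s_{j+1}$ with probability $\delta$. If $j\ge1$, also go to $(j,a_j)$ with probability $\delta g(a_j)$.
- From $(j,n)$ with $n<b_j$, under action $0$, go to $(j,n+1)$ with probability $g(n+1)/g(n)$.
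- From $(j,n)$ with $n<b_j$, under action $1$, stay with probability $1-2e_{jn}$ and go to $(j,n+1)$ with probability $e_{jn}\,g(n+1)/g(n)$.

The chain is irreducible and aperiodic under every SRS. If action $0$ is used on all rungs below $(j,n)$, a cycle reaches $(j,n)$ with probability $\delta^{j+1}g(n)$. Put $p_j=\delta^{j+1}g(b_j)$. Let $\Phi^*$ choose action $1$ with probability $\delta$ at every state.

**Lemma 4.1.** *Under $\Phi^*$ we have $P(\tau>n)=O(F(n))$, and a cycle reaches $(j,b_j)$ with probability at most $4^{-j}p_j$.*

*Proof.* Call a step a *hold* if the chain stays at a ladder state, and a *move* otherwise. A move from $(j,n)$, $n<b_j$, goes up with probability
$$\frac{g(n+1)}{g(n)}\cdot\frac{1-\delta+\delta e_{jn}}{1-\delta+2\delta e_{jn}}\le\frac{g(n+1)}{g(n)}\,(1-\delta e_{jn}).$$
Hence a cycle reaches $(j,n)$ with probability at most
$$\delta^{j+1}g(n)\exp\Big(-\delta\sum_{a_j\le l<n}e_{jl}\Big). \tag{14}$$
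With (13), this proves the second claim.

A cycle that survives $n\geq 1$ moves is then at $s_n$ or at some $(j,a_j+n-j-1)$. Since $a_j>j$, (14) bounds the probability of this by $\delta^n+g(n)$. Each step is a hold with conditional probability at most $\delta$. So the first $2n$ steps contain at least $n$ holds with probability at most $\binom{2n}{n}\delta^n\le\theta^{2n}$. Therefore
$$P(\tau>2n)\le g(n)+2\theta^{2n}\le(1+2/\theta)F(2n+1).$$
The first claim follows by monotonicity. QED

**Lemma 4.2.** *Every SRS is stable, and the invariant laws are tight. Let $k_1$ equal $0$ at state $1$, $1+1/p_j$ at $(j,b_j)$, and $1$ elsewhere. Then $k_0$ and $\alpha_1$ can be chosen so that the problem is near-monotone and $\Phi^*$ is optimal and strictly feasible.*

*Proof.* Put $\Gamma=1+\sum_ng(n)$, and define
$$Y(s_j)=2\Gamma,\qquad Y(j,n)=\frac{1+\sum_{l\ge n}g(l)}{g(n)}.$$
We claim that $Y-Q_uY\ge1$ everywhere. At $s_j$ we have $Q_uY\le3\delta\Gamma\le\Gamma$. At $(j,b_j)$ we have $Q_uY=0$. At any other $(j,n)$, action $0$ gives $Y-Q_0Y=1$, and action $1$ gives
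$$Y-Q_1Y=e_{jn}(Y+1)\ge e_{jn}/g(n)\ge1$$
by (12).

Thus $E_i\tau\le Y(i)$ under every SRS. The expected time that a cycle spends in ladder $j$ is at most $\delta^{j+1}g(a_j)Y(j,a_j)\le\Gamma\delta^{j+1}$, and the expected time at $s_j$ is $\delta^j$. This proves stability and tightness.

Moreover, $E[Y(X_n);n<\tau]\to0$ under every SRS. Indeed, the states $s_j$ contribute $2\Gamma\delta^n$. The contribution of ladder $j$ is at most $\Gamma\delta^{j+1}$, and it tends to $0$ because the ladder is finite. Dominated convergence applies. Now put
$$k_0(i,u)=2\Gamma+Y(i)I\{i\ne1\}-Q_uY(i).$$
This is nonnegative, and at least $2\Gamma+1$ off state $1$. For $n\ge1$, telescoping gives
$$E\sum_{t<n\wedge\tau}\big(k_0(X_t,U_t)-2\Gamma\big)=-E[Y(X_n);n<\tau]\to0 .$$
So every SRS has $k_0$-average $2\Gamma$.

Let $T=E\tau$ under $\Phi^*$. By lemma 4.1, the expected $k_1$-cost of a cycle under $\Phi^*$ is at most $T-1+\sum_{j\geq 1}4^{-j}=T-\frac23$. Take $\alpha_1=1-1/(2T)$. Then $\Phi^*$ is strictly feasible and optimal, and $\alpha_0=2\Gamma$. Both costs satisfy (2). QED

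**Lemma 4.3.** *If $\Psi$ is finitely randomized and $\int k_1\,d\hat\pi[\Psi]<\infty$, then $E\,R(c\tau)=\infty$ under $\Psi$ for every $c>0$.*

*Proof.* For all large $j$, $\Psi$ is deterministic on ladder $j$. If it uses action $0$ at every $(j,n)$ with $n<b_j$, then the top of that ladder adds at least $1$ to the expected $k_1$-cost of a cycle. This can happen only finitely often. So for every large $j$ there is a least $n<b_j$ at which $\Psi$ uses action $1$. Since $2e_{jn}\le\frac12$,
$$P(\tau>t)\ge\delta^{j+1}g(n)(1-2e_{jn})^t\ge\delta^{j+1}g(n)\exp(-4e_{jn}t),\qquad t\ge0.$$

Define $t_0$ by $R(t_0)=1/g(n)\ge2$, so that $e_{jn}=\varepsilon_j\rho(t_0)$. Put $L=R(M_jt_0)/R(t_0)$. For $j\ge1/c$, taking $t=jM_jt_0$ gives
$$E\,R(c\tau)\ge R(M_jt_0)\,P(\tau>t)\ge\delta^{j+1}L\exp\big(-\tfrac12\chi t_0\rho(t_0)\big).$$
By (3), $\log L\ge\int_{t_0}^{2t_0}\rho\ge\chi t_0\rho(t_0)$. By convexity, $R(M_jt_0)\ge M_j(R(t_0)-1)$, so $L\ge M_j/2$. Therefore
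$$E\,R(c\tau)\ge\delta^{j+1}\sqrt L\ge\delta^{j+1}\sqrt{M_j/2}=j .$$
This holds for all large $j$. QED

Lemmas 4.1–4.3 show that (c) fails, and the proof of theorem 4.1 is complete. Lemma 4.3 applies to every SS of finite cost, so mixtures of deterministic stationary strategies do no better in this example.

**Corollary 4.1.** (i) *Let $a>1/2$. If some optimal SSRS is geometrically stable, then some optimal $m$-randomized SSRS satisfies*
$$P(\tau>n)=O\big(\exp(-c\sqrt n/(\log n)^a)\big)\quad\text{for some }c>0. \tag{15}$$

(ii) *There is a near-monotone problem with $m=1$ and a geometrically stable optimal SSRS in which no feasible, finitely randomized SSRS satisfies (15) with $a=1/2$.*

(iii) *For each $p>1$ there is a near-monotone problem with $m=1$ in which $E\tau^p$ is finite under an optimal SSRS, but infinite under every feasible, finitely randomized SSRS.*

*Proof.* For (i) and (ii), take $F(n)=\theta^n$ and the last drift function in the table of §2. Then $\psi$-stability is equivalent to (15), and the series in (a) behaves like $\sum_n 1/(n(\log n)^{2a})$.

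For (iii), take $\psi(v)=v^{1-1/p}$ and $F(n)\asymp(n\log n)^{-p}$. Then $\sum_n n^{p-1}F(n)<\infty$, whereas the series in (a) is $\sum_nF(n)^{1/p}=\infty$. QED

*Remark.* The same threshold governs convergence in total variation. If the replacement in (i) is aperiodic, then (4) shows that $\|P^n(i,\cdot)-\pi\|_{TV}$ obeys a bound of the form (15).

Conversely, put $u_n=P^n(1,1)$ and $\omega_n=\exp(c\sqrt{n/\log(n+2)})$. Suppose that $u_n-\pi(1)=O(\omega_n^{-2})$. By the renewal equation,
$$1+\sum_{n\ge1}(u_n-u_{n-1})z^n=\Big(\sum_{n\ge0}P(\tau>n)z^n\Big)^{-1}.$$
The left side belongs to the Banach algebra of power series with $\omega_n$-summable coefficients, whose maximal ideal space is the closed unit disc. Its modulus there is at least $1/E\tau$. By Gelfand's theorem it is invertible in that algebra, so $\sum_n\omega_nP(\tau>n)<\infty$. Hence in (ii) no feasible, finitely randomized SSRS converges in total variation at the rate (15) with $a=1/2$.

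The next result shows how integrability of the costs restores the rate.

**Theorem 4.2.** *Let $0<\beta\le1$ and $\varepsilon>0$.*

(i) *Every geometrically stable SSRS satisfying (7) has an $m$-randomized replacement with $E\exp(c\tau^{1/(2-\beta)})<\infty$ for some $c>0$. In particular, geometric stability is retained if $\int\kappa^{1+\varepsilon}d\hat\pi[\Phi]<\infty$.*

(ii) *Let $\beta<1$ and $\nu>1/(2-\beta)$. There is a near-monotone problem with $m=1$ that has a feasible, geometrically stable SSRS satisfying (7), and in which every feasible, finitely randomized SSRS has $E\exp(c\tau^\nu)=\infty$ for all $c>0$.*

*Proof.* Part (i) follows from lemma 3.2 and theorem 3.1.

For (ii) we may assume $\nu<1$. Put $\beta'=2-1/\nu>\beta$. Take $F(n)=2^{-n}$, and $\psi(v)=v(\log v)^{\beta'-1}$ for large $v$. Then (a) fails. Use the example above, but with $k_0=k_1$. It is still near-monotone, because $\alpha_0\le\alpha_1<1$.

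Away from the tops of the ladders, $\kappa\le3$. Fix $j$ and $a_j$, and let $b_j$ grow. Then $\sum_{a_j\le n<b_j}e_{jn}\asymp b_j^{\beta'}$ and $\log(1/p_j)=O(b_j)$. By (14), the state $(j,b_j)$ contributes at most $5\exp(-c_jb_j^{\beta'}+C_jb_j^\beta)$ to the integral (7) for $\Phi^*$, where $c_j,C_j>0$ do not depend on $b_j$. Enlarge $b_j$ until this is at most $2^{-j}$, which preserves (13). Then $\Phi^*$ satisfies (7), and lemma 4.3 gives the conclusion. QED

Finally, the loss of geometric stability requires a constraint.

**Theorem 4.3.** *If $m=0$ and some optimal SSRS $\Phi$ is geometrically stable, then so is some optimal SS.*

*Proof.* Under $\Phi$, let $V(i)=E_iz^\tau<\infty$ with $z>1$, and put
$$K(i)=E_i\sum_{n<\tau}\kappa(X_n,U_n),\qquad h(i)=E_i\sum_{n<\tau}\big(k_0(X_n,U_n)-\alpha_0\big).$$
Then $h(1)=0$ and $h\ge-CV$ for a constant $C$. For $\Phi_i$-almost every $u$ we have $Q_uK(i)<\infty$. For such $u$, put $\Delta(i,u)=k_0(i,u)-\alpha_0+Q_uh(i)-h(i)$.

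Modify a cycle by using $u$ at the first visit to $i$. Its expected sum of $k_0-\alpha_0$ is then a positive multiple of $\Delta(i,u)$. Its normalized expected state–action counts satisfy the balance equations, so they equal $\hat\pi[\Psi]$ for the SSRS $\Psi$ obtained by disintegration. Optimality of $\Phi$ gives $\Delta(i,u)\ge0$. Since the $\Phi_i$-mean is zero, $\Delta(i,\cdot)=0$ almost everywhere.

As $Q_\Phi V\le V/z$, we can choose $\xi(i)$ with $\Delta(i,\xi(i))=0$ and $Q_{\xi(i)}V(i)\le V(i)/z$. Under $\xi$ we have $E[V(X_n);n<\tau]\le V(1)z^{-n}$, so $\xi$ is geometrically stable. Moreover,
$$E\sum_{t<n\wedge\tau}\big(k_0(X_t,U_t)-\alpha_0\big)=-E[h(X_n);n<\tau]\le CV(1)z^{-n}.$$
Letting $n\to\infty$ shows that $\xi$ is optimal. QED

## References

- Altman E 1999 *Constrained Markov decision processes* (Boca Raton: Chapman & Hall/CRC)
- Borkar V S 1990 Controlled Markov chains with constraints. *Sādhanā* 15: 405–413
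- Borkar V S 1994 Ergodic control of Markov chains with constraints – the general case. *SIAM J. Control Optim.* 32: 176–186
- Dekker R, Hordijk A, Spieksma F M 1994 On the relation between recurrence and ergodicity properties in denumerable Markov decision chains. *Math. Oper. Res.* 19: 539–559
- Douc R, Fort G, Moulines E, Soulier P 2004 Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.* 14: 1353–1377
- Feinberg E A, Rothblum U G 2012 Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* 37: 129–153
- Feinberg E A, Shwartz A 1996 Constrained discounted dynamic programming. *Math. Oper. Res.* 21: 922–945
- López-Caro Á, Jonsson A, Calvo-Fullana M 2026 A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces. arXiv:2612.38091
- Mannor S, Tsitsiklis J N 2011 Mean-variance optimization in Markov decision processes. arXiv:1104.5601
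- Piunovskiy A, Zhang Y 2024 Extreme occupation measures in Markov decision processes with an absorbing state. *SIAM J. Control Optim.* 62: 65–90
- Rockafellar R T 1970 *Convex analysis* (Princeton: University Press)
- Ross K W 1989 Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.* 37: 474–477
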